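# Distributed Pareto Optimization under Independent Noise: When Noise Handling Hurts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subset selection asks for at most $k$ items that maximize a given objective function. For large ground sets there are two distributed Pareto optimization algorithms: DPOSS, which ignores noise, and DPONSS, which was designed for it. The known approximation guarantee of DPONSS is better by a factor of $\Theta(k)$, under an assumption whose standard example is independent and identically distributed (i.i.d.) noise. In this paper, we ask which algorithm is actually more robust to i.i.d. noise, and find that the ranking is reversed. We first prove that DPOSS recovers its noise-free guarantee in expectation, up to a factor $1-\eta$ for any constant $\eta>0$. Under uniform noise, this takes $O(k^2N)$ iterations on a machine with $N$ items. We then prove that DPONSS has no constant approximation ratio, even on one machine and for a coverage function. With the usual population parameter $B=k$, its ratio in polynomial time is $O((\log k)/k)$. No polynomial $B$ repairs this: the worst-case ratio remains $O(k^{-1/3}\log k)$. Finally, we show that the two algorithms are incomparable under general noise, and that a small change to DPONSS gives it both guarantees.**

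***Index Terms*—Subset selection, noise, Pareto optimization, distributed algorithms, approximation guarantees, inapproximability, rate of adaptation.**

## I. Introduction

Tasks such as maximum coverage, influence maximization and sparse regression require choosing a few items from a large ground set $V$. They are instances of *subset selection*:

$$\arg\max_{S\subseteq V} f(S)\quad s.t.\quad |S|\le k. \tag{1}$$

For monotone $f$, the greedy algorithm has approximation ratio $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio [5]. The evolutionary algorithm POSS [14] attains the same ratio by treating the subset size as a second objective. Its distributed version DPOSS [12] splits $V$ among $m$ machines and guarantees

$$(1-e^{-\gamma})\cdot\max\{\alpha/m,\gamma/k\}, \tag{2}$$

where $\alpha$ is a second submodularity ratio.

Often only a noisy value $F(S)\in(1\pm\epsilon)f(S)$ is available. The PONSS algorithm [13] was designed for this case. It keeps up to $B$ solutions of each size when their noisy values are close, and removes a surplus solution by a tournament with new evaluations. Qian [10] introduced its distributed version DPONSS and analyzed both distributed algorithms under noise. For submodular $f$ and constant $\epsilon$, his guarantee for DPOSS loses a factor $\Theta(k)$ against Eq. (2), while that for DPONSS loses only a constant. Later work cites this gap as the advantage of noise-aware Pareto optimization [11], [16].

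This comparison has two limitations. First, it compares lower bounds on the ratios, so it does not separate the algorithms. Second, the guarantee for DPONSS assumes

$$\Pr(F(S)>F(S'))\ge 1/2+\delta\quad\text{whenever}\quad f(S)>f(S'), \tag{3}$$

and is informative only if $B^{2\delta}$ exceeds the number $N$ of items on a machine. The example offered for Eq. (3) in [10], [13] is i.i.d. noise. But if this noise has a bounded density and one item changes $f$ by a fraction $1/k$, then $\delta=O(1/k)$, and the guarantee needs $B=N^{\Omega(k)}$. We therefore ask: *under i.i.d. noise and with polynomial resources, is DPONSS more robust than DPOSS?*

We first prove that DPOSS need not lose the factor $\Theta(k)$ (Theorem 1). Under uniform noise and for any constant $\eta>0$, it attains $1-\eta$ times Eq. (2) in expectation after $O(k^2N)$ iterations. For small $\eta$, this ratio exceeds those proved in [10] for both algorithms.

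Next, we prove that DPONSS can lose almost this whole factor. The instance is a coverage function, and the noise may have any bounded density. For $B=k$, the setting used in the experiments of [10], [13], [16], the ratio in polynomial time is $O((\log k)/k)$ once $N\ge k^5$ (Theorem 2). Our main result handles large populations (Theorem 3), and implies that the worst-case ratio is $O(k^{-1/3}\log k)$ for *every* polynomial $B$. To our knowledge, these are the first negative approximation results for PONSS or DPONSS.

The closest earlier results concern re-evaluation. Dinot et al. [7] and Antipov and Doerr [1] showed that simple evolutionary algorithms tolerate more noise on the benchmarks OneMinMax and LeadingOnes when they keep old evaluations. Theorem 1 is an approximation result of this kind for all monotone objectives. Its proof adapts Crawford's noise-free analysis [4].

The intuition behind Theorem 3 comes from population genetics: a mutant must outgrow its relatives before it can acquire the next useful mutation [6]. Kelly [9] bounded the resulting rate of adaptation in an unstructured Moran model. The population of PONSS is divided by subset size, and we use a different argument.

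Our results concern the algorithms, not the hardness of the problem. With independent evaluations, greedy methods can remove noise by resampling [3], [15]. Persistent noise [8] is a different model and is not considered here.

Section II gives the preliminaries. Sections III and IV analyze DPOSS and DPONSS, respectively. Section V compares them, and Section VI concludes.

## II. Preliminaries

### A. Subset Selection

We identify a subset with its Boolean vector $\boldsymbol s$. The objective $f$ is monotone, $f(\emptyset)=0$, and $k\ge2$. The optimal value of Eq. (1) is denoted by OPT.

**Definition 1** (Submodularity Ratios [5], [17])**.** *Write $f(Y\mid X)=f(X\cup Y)-f(X)$. Then*

$$\gamma_{S,l}=\min_{X\subseteq S,\ |Y|\le l,\ Y\cap X=\emptyset}\frac{\sum_{v\in Y}f(\{v\}\mid X)}{f(Y\mid X)},\qquad \alpha=\min_{X\subseteq Y,\ v\notin Y}\frac{f(\{v\}\mid X)}{f(\{v\}\mid Y)}.$$

Let $\gamma_{\min}=\min_{|S|=k-1}\gamma_{S,k}$. These ratios lie in $[0,1]$ and equal 1 for submodular $f$.

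### B. Noise

Noise is *multiplicative of level $\epsilon$* if $(1-\epsilon)f(\boldsymbol s)\le F(\boldsymbol s)\le(1+\epsilon)f(\boldsymbol s)$, where $0<\epsilon<1$. We study the following special case.

**Definition 2** (I.i.d. Noise)**.** *Each evaluation of $\boldsymbol s$ returns $\xi f(\boldsymbol s)$, where $\xi$ is drawn independently from a fixed distribution on $[1-\epsilon,1+\epsilon]$. The noise is* uniform *if this distribution is uniform.*

### C. The Algorithms

POSS and PONSS maintain a population, initially $\{\emptyset\}$. On $N$ items, an iteration selects a parent uniformly at random and flips each of its bits with probability $1/N$. An offspring of size at least $2k$ is discarded.

Every other offspring is evaluated, as in the evaluation count of [10, Section V]. We treat it as a new *individual* with its own stored value $F$, even if it repeats the bits of a current member. Domination tests and final selections use stored values.

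**Definition 3** ($\theta$-Domination [13])**.** *An individual $\boldsymbol s$ weakly dominates $\boldsymbol s'$ if $F(\boldsymbol s)\ge\frac{1+\theta}{1-\theta}F(\boldsymbol s')$ and $|\boldsymbol s|\le|\boldsymbol s'|$. It dominates $\boldsymbol s'$ if, in addition, one inequality is strict.*

A dominated offspring is rejected. Otherwise it is inserted, and the old members that it weakly dominates are deleted. POSS uses $\theta=0$, so it holds at most $2k$ individuals. PONSS uses $\theta\ge\epsilon$, and plays a tournament whenever it holds $B+1$ individuals of one size.

**Definition 4** (Tournament [13])**.** *The $B+1$ individuals form a pool. In each round, a uniformly random pair from the pool is evaluated anew, and the one with the larger value leaves the pool and is safe. The last individual in the pool is deleted.*

Both algorithms return the member of size at most $k$ with the largest stored value.

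DPOSS and DPONSS partition $V$ into $V_1,\dots,V_m$, where we assume $n_i=|V_i|\ge k$. They run POSS and PONSS, respectively, for $T_i$ iterations on each $V_i$, and then once more on the union of the $m$ outputs. Of the $m+1$ outputs, they return the one with the largest stored value.

## III. Theoretical Analysis of DPOSS under I.i.d. Noise

POSS keeps the largest value that it has seen for each size bound. Its stored values thus approach $b\cdot f$, where $b$ is the essential supremum of $\xi$, and maximizing $b\cdot f$ is the original problem. To quantify this, let $q$ be the quantile function of $\xi$, and let

$$\mu(p)=\frac1{pb}\int_{1-p}^1q(x)\,dx .$$

Then $\mu(p)\le1$, and $\mu(p)\to1$ as $p\to0$. Let $\boldsymbol o_i$ be an optimal subset of $V_i$ with $k$ items.

**Lemma 1** (Lemma 1 of [12])**.** *Every partition satisfies $\max_i f(\boldsymbol o_i)\ge\max\{\alpha/m,\gamma_{\emptyset,k}/k\}\cdot\mathrm{OPT}$.*

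**Theorem 1.** *Let $p\in(0,1]$ and $K\ge k$. For monotone $f$ under i.i.d. noise, DPOSS with $T_i\ge4eKn_i/p$ for all $i\le m$ returns a subset $\boldsymbol s$ with*

$$\mathbb E[f(\boldsymbol s)]\ge(1-e^{-K/4})\,\mu(p)^k\,(1-e^{-\gamma_{\min}})\cdot\max_i f(\boldsymbol o_i).$$

*Proof.* Fix a machine $i$ that maximizes $f(\boldsymbol o_i)$. Generate each noise value as $q(U)$, with $U$ uniform on $[0,1]$.

We call certain iterations *successes*. After $j<k$ successes, let $\boldsymbol z$ be the current member with the largest stored value among those of size at most $j$. For $v\in\boldsymbol o_i$, a success with label $v$ requires that $\boldsymbol z$ is selected, the offspring is $\boldsymbol z\cup\{v\}$, and $U\ge1-p$.

The member $\boldsymbol z$ is selected with probability at least $1/(2k)$. For $v\notin\boldsymbol z$, the required mutation has probability at least $1/(en_i)$. The probability of flipping no bit is at least $(n_i-1)/(en_i)$, and we divide it among the at most $k-1$ labels in $\boldsymbol z$. Using auxiliary coins, we can thus make the $k$ labeled events disjoint, each with probability exactly $p/(2ekn_i)$.

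Every iteration is then a success with probability $p/(2en_i)$, whatever the past. After $k$ successes, continue the success indicators by independent coins. The expected number of successes is at least $2K$. By the Chernoff bound, there are at least $k$ with probability at least $1-e^{-K/4}$.

Condition on such a sequence of indicators. At each success, given the past, $v$ and $U$ are still independent and uniform on $\boldsymbol o_i$ and $[1-p,1]$. Let $X_j$ be the noisy value of the offspring at the $j$-th success, and let $X_0=0$.

The largest stored value among sizes at most $j$ never decreases, and it is at least $X_j$ after the $j$-th success. At the next success we therefore have $bf(\boldsymbol z)\ge F(\boldsymbol z)\ge X_j$. By Definition 1 and monotonicity,

$$\frac1k\sum_{v\in\boldsymbol o_i}f(\boldsymbol z\cup\{v\})\ge\Big(1-\frac{\gamma_{\min}}k\Big)f(\boldsymbol z)+\frac{\gamma_{\min}}kf(\boldsymbol o_i).$$

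Hence

$$\mathbb E[X_{j+1}]\ge\mu(p)\Big(\Big(1-\frac{\gamma_{\min}}k\Big)\mathbb E[X_j]+\frac{\gamma_{\min}}k\,bf(\boldsymbol o_i)\Big).$$

Induction gives $\mathbb E[X_k]\ge\mu(p)^k(1-e^{-\gamma_{\min}})\,bf(\boldsymbol o_i)$. The output of DPOSS satisfies $bf(\boldsymbol s)\ge F(\boldsymbol s)\ge X_k$, which proves the theorem. □

**Remark 1.** *Uniform noise has $\mu(p)=1-\epsilon p/(1+\epsilon)$. By Lemma 1, the following hold.*

1) *With $p=\eta/(2k)$ and $K=k+4\ln(2/\eta)$, DPOSS keeps a fraction $1-\eta$ of its noise-free guarantee. For constant $\eta$, this takes $T_i=O(k^2n_i)$.*
2) *With $p=2/k$ and $K=k$, we get the budget $T_i=2ek^2n_i$ used in the experiments of [10]. The fraction kept is at least $(1-e^{-k/4})\frac{1-\epsilon}{1+\epsilon}$, nearly the fraction $\frac{1-\epsilon}{1+\epsilon}$ proved there for DPONSS.*

More generally, polynomial time suffices for the fraction $1-\eta$ whenever $\Pr(\xi\ge(1-x)b)\ge x^{O(1)}$ for small $x$.

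## IV. Theoretical Analysis of DPONSS under I.i.d. Noise

Let $G\subseteq V$ be a set of $k$ *good* items, and write $g(\boldsymbol s)=|\boldsymbol s\cap G|$. For a positive integer $W$, define

$$f_W(\emptyset)=0,\qquad f_W(\boldsymbol s)=W+g(\boldsymbol s)\quad\text{for }\boldsymbol s\ne\emptyset .$$

This is a coverage function: all items cover the same $W$ elements, and each good item also covers one element of its own. We have $\mathrm{OPT}=W+k$.

Throughout this section, $\xi$ has a density bounded by $\Lambda$, and $\epsilon<\theta<1$. Hidden constants may depend on $\epsilon$, $\theta$ and $\Lambda$. Each machine holds $N$ items, and $m'$ machines hold good items. Each first-round run makes at most $T$ iterations, while the second round may run for any time. Let

$$L=\ln(NBT).$$

**Theorem 2.** *If $k^3B\le N^{0.9}$, there is a $W$ such that, with probability $1-O(m'/N)$, DPONSS returns a subset $\boldsymbol s$ with*

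$$f_W(\boldsymbol s)=O\Big(\frac{m'+\ln B}{\ln N}\cdot\frac Lk\Big)\cdot\mathrm{OPT}.$$

**Theorem 3.** *If $N\ge k^{20}$ and $B\ge N^{3/4}$, there is a $W$ such that, with probability $1-O(m'/N)$, DPONSS returns a subset $\boldsymbol s$ with*

$$f_W(\boldsymbol s)=O\bigg(\frac{m'+\ln B}{\ln N}\cdot\Big(\frac{\ln k}{\ln N}+\sqrt{\frac Lk}\Big)\bigg)\cdot\mathrm{OPT}.$$

For $N\ge k^{20}$, the two theorems cover every $B$.

The cause of failure is the same in both. A mutation adds about one useless item on average, and $\theta$-domination accepts the result. The individuals of each size are therefore constantly replaced by offspring of smaller ones. Each family drifts toward size $2k$ and disappears before it has collected many good items.

### A. An Auxiliary Process

The theorems are trivial unless $k$ exceeds a large constant and $L\le k\ln N$, so we assume both. Note that $N\ge k^3$ in both theorems.

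We will choose an integer $J$ and prove the following statement.

> $(\ast)$ With probability $1-O(1/N)$, a first-round run of PONSS generates no offspring with more than $J$ good items.

Let $H=\sum_{r=1}^B1/r$. Fix a constant $\kappa\ge200\Lambda$ with $\frac{1+\epsilon}{1-\epsilon}(1+\frac1\kappa)<\frac{1+\theta}{1-\theta}$, and set $W=\lceil\kappa JH\rceil$. The proof of $(\ast)$ also applies to every larger $W$.

The final output is contained in the union of the first-round outputs. Hence $(\ast)$ implies that, with probability $1-O(m'/N)$,

$$\frac{f_W(\boldsymbol s)}{\mathrm{OPT}}\le\frac{W+m'J}k=O\Big(\frac{(m'+\ln B)J}k\Big). \tag{4}$$

Until an offspring has more than $J$ good items, the choice of $\kappa$ rules out weak domination between nonempty individuals. The only effect of domination is then to replace $\emptyset$ by a copy of itself. So it suffices to prove $(\ast)$ for the following process, which agrees with PONSS up to that moment.

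*Level* $i$ holds the individuals of size $i$. Level 0 has one slot, which always holds $\emptyset$. Each of the levels $1,\dots,2k-1$ has $B$ slots, initially empty. There are $M=(2k-1)B+1$ slots in total.

A *step* selects a slot uniformly at random. If it is occupied, its individual produces a child by mutation, and the step counts as an iteration. A child of size in $\{1,\dots,2k-1\}$ enters its level, and a tournament follows if that level was full. An individual with $g$ good items beats one with $g'$ good items with probability

$$\omega(g,g')=\Pr\big(\xi(W+\min\{g,J\})>\xi'(W+\min\{g',J\})\big),$$

where $\xi'$ is an independent copy of $\xi$. *Time $t$* is the end of step $t$, and a *generation* consists of $M$ steps.

Raising $g$ by one changes the result of a match only if $\xi'$ lies in an interval of length at most $2/W$. Also, $\omega(g,g)=1/2$. With $\beta=1/(100H)$, we obtain

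$$|\omega(g+1,g')-\omega(g,g')|\le\beta/J,\qquad|\omega(g,g')-1/2|\le\beta. \tag{5}$$

Lemma 2 shows that the tournament is nearly uniform and depends little on any one entrant.

**Lemma 2.** *Let $\pi_y$ be the probability that entrant $y$ is deleted in a tournament.*

1) *$0.98/(B+1)\le\pi_y\le1.03/(B+1)$.*
2) *Changing $g(y)$ by one changes $\pi_y$ by at most $1/(JB)$.*
3) *Two tournaments that differ in one entrant can be coupled so that they delete the same common entrant with probability at least $1-2/B$.*
4) *Replacing an entrant other than $y$ changes $\pi_y$ by at most $1/B^2$.*

*Proof.* Index the rounds by the pool size $r=B+1,\dots,2$. Let $\rho_r=1-\frac{1-2\beta}r=\frac{r-1}r\big(1+\frac{2\beta}{r-1}\big)$. For $1\le j\le j'\le B+1$,

$$\prod_{r=j+1}^{j'}\rho_r\le e^{2\beta H}\frac j{j'}\le1.03\,\frac j{j'}. \tag{6}$$

1) By Eq. (5), $y$ stays in the pool in round $r$ with probability between $\frac{r-1}r\big(1-\frac{2\beta}{r-1}\big)$ and $\rho_r$. Multiply over $r$ and use $2\beta H=0.02$.

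2) Run both tournaments with the same pairs, and decide each match by a common uniform number. Suppose that $y$ is deleted only in the first. The earliest differing match involves $y$, and $y$ stays in the first pool in all other rounds. This has probability at most

$$\sum_r\frac2r\cdot\frac\beta J\prod_{r'\ne r}\rho_{r'}\le\frac{2.06\,\beta H}{J(B+1)}\le\frac1{JB}.$$

The opposite case is symmetric.

3) Each pool consists of common entrants and one *odd* entrant. Use corresponding pairs and common uniform numbers. Suppose that the odd entrants meet a common entrant $x$. There are three outcomes.

- Both odd entrants win, with probability at least $1/2-\beta$. The pools then *merge* and remain equal.
- Both lose, and $x$ leaves both pools.
- The results differ, with probability at most $2\beta$. Then $x$ remains in one pool and becomes its odd entrant.

Unmerged pools thus stay unmerged in round $r$ with probability at most $\rho_r$. The claim follows from Eq. (6).

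4) In the same coupling, $y$ is deleted in exactly one tournament only if it becomes odd in some round $r$ and the pools never merge. In each earlier round $r'$, the pools must stay unmerged and $y$ must stay in both. This fails if $y$ meets the odd entrants, if $y$ beats another entrant, or if both odd entrants beat another entrant. So it holds with probability at most

$$1-\frac{2+2(r'-2)(1-2\beta)}{r'(r'-1)}\le1-\frac{2(1-2\beta)}{r'}\le\rho_{r'}^2 .$$

By Eq. (6), the change in $\pi_y$ is at most

$$\sum_r\Big(\frac{1.03\,r}{B+1}\Big)^2\cdot\frac2{r(r-1)}\cdot2\beta\cdot\frac{1.03}{r-1}\le\frac{9\beta H}{(B+1)^2}\le\frac1{B^2}.\qquad\square$$

A *line* follows one chain of descent. It starts at an individual present at some time. In each later step, it either stays at its current individual or moves to the child just born to that individual. The individual it reaches must be present at the end of the step.

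**Lemma 3.** *There are absolute constants $C_1\ge2$ and $C_2$ such that, for $\tau=2\lceil C_1(k+L)\rceil$, the following hold up to time $e^L$ with probability $1-O(e^{-L})$.*

1) *All slots are occupied after $\tau/2$ generations, and the $T$ iterations are complete by time $e^L$.*
2) *Every individual present at any time is the end of a line that starts at size at most 1 and lasts at most $\tau$ generations.*
3) *If a line lasts $\tau'$ generations, adds $u$ items, removes $d$ items and enters $c$ tournaments, then $u+d\ln(N/k)+c/B\le C_2(\tau'+L)$.*

*Proof.* As $N\ge k^3$ is large, a mutation flips no bit with probability at least $0.365$. It adds one item and removes none with probability at least $0.365$. Also, $M\le e^L$.

1) The number of individuals in a level never decreases. Once level $i$ is occupied, each step puts a child into level $i+1$ with probability at least $1/(3M)$. By the Chernoff bound, all levels are occupied after $\tau/4$ generations, except with probability $e^{-L}$.

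A level with $j<B$ individuals gains one with probability at least $j/(3M)$ per step. Its filling time is thus dominated by the time to collect $B-1$ specified coupons out of $3M$. After another $\tau/4$ generations, all levels are full, except with probability $Me^{-\tau/12}\le e^{-L}$. Every later step is an iteration, and $T+\tau M/2\le NBT$.

2) Fix a time $t_0$ at which all slots are occupied. Let $Z_t$ be the sum of $4^{-|y|}$ over the ends $y$ of those lines from time $t_0$ to time $t$ that use only sizes at least 2.

For such a $y$, levels $|y|$ and $|y|-1$ each hold $B$ individuals. By Lemma 2, the next step deletes $y$ with probability at least $0.73\cdot\frac BM\cdot\frac{0.98}{B+1}$.

On the other hand, $y$ is selected with probability $1/M$. Mutation multiplies its term by a factor with expectation

$$\Big(1+\frac3N\Big)^{|y|}\Big(1-\frac3{4N}\Big)^{N-|y|}\le0.48,$$

and any child survives with probability at most $1-\frac{0.98}{B+1}\le\frac{1.02B}{B+1}$. Given the past, the expectation of $Z_{t+1}$ is therefore at most

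$$\Big(1+\frac{B\,(0.48\cdot1.02-0.73\cdot0.98)}{(B+1)M}\Big)Z_t\le\Big(1-\frac1{10M}\Big)Z_t .$$

We have $Z_{t_0}\le M$, and a positive $Z_t$ is at least $16^{-k}$. So $Z_t>0$ after $\tau/2$ generations with probability at most $M16^ke^{-\tau/20}\le e^{-2L}$. A union bound over $t_0$ covers all times after $\tau M$. At earlier times, use the line that starts at $\emptyset$ at time 0.

3) Let $Y_t$ be the sum of $e^{u+c/B}(N/k)^d$ over all lines from a fixed time $t_0$ to time $t$.

A mutation changes the size by a given $j$ with probability at most $1/|j|!$. So a step puts a child into a given level with probability at most $6B/M$. A line that stays thus contributes an expected factor of at most $1+\frac{6B}M(e^{1/B}-1)\le1+\frac{12}M$. A line that moves contributes at most $\frac eM(1+\frac{e-1}N)^N(1+\frac1k)^{2k}=O(1/M)$.

Hence $\mathbb E[Y_t]\le Me^{O(t-t_0)/M}$. Apply Markov's inequality and a union bound over the pairs $(t_0,t)$. □

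### B. Small Populations

When $B$ is small, few good mutations occur in the whole population during the lifetime of a family.

*Proof of Theorem 2.* Let $J=\lceil40L/\ln N\rceil$. Any $\tau M+1$ consecutive steps offer at most

$$k(\tau M+1)=O(k^3B\ln N)\le N^{0.95}$$

chances to flip a good bit, each with probability $1/N$. They contain $J$ such flips with probability at most $N^{-J/20}\le e^{-2L}$. With probability $1-e^{-L}$, every such interval up to time $e^L$ therefore contains at most $J-1$ flips.

By Lemma 3, every offspring descends, within such an interval, from an individual with at most one good item. This proves $(\ast)$, and Eq. (4) gives the theorem. □

### C. Large Populations

When $B\gg N$, every good item is discovered many times in each generation, and counting mutations no longer works. We show instead that no single line can collect good items quickly.

A family may grow fast because it is better than the rest of the population. However, this helps all its members almost equally, so its new mutants remain a tiny fraction of it. Since the family has at most $M$ members, a sufficiently small fraction means no members at all. To make this rigorous, we thin the family until it evolves without any selection.

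Assume the conditions of Theorem 3, so that $B\ge k^{15}$. We may also assume $L\le k$, as the theorem is trivial otherwise. Then $\tau=\Theta(k)$. For a large constant $C_3$, set

$$h=\Big\lceil\sqrt{k/L}\Big\rceil,\quad\sigma=\frac\tau h,\quad A=L+\frac{\sigma\ln k}{\ln N},\quad D=\Big\lceil\frac{C_3A}{\ln N}\Big\rceil,\quad J=4Dh. \tag{7}$$

Note that $\sigma\ge L\ge\ln N$, $\sigma/h=O(L)$ and $A=O(k)$.

A *window* consists of $w=\lfloor M\ln N/400\rfloor$ steps. Lemma 4 shows that the competition in each level is predictable for the length of a window.

Fix an integer $a\ge1$. Let $\phi_{i,t}$ be the probability that an extra entrant with $a$ good items would be deleted in a tournament against the $B$ slots of level $i$ at time $t$. Here an empty slot counts as an entrant with no good item. Let $\bar\phi_{i,t}$ be the expectation of $\phi_{i,t}$, given the population at the start of the window.

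**Lemma 4.** *Start a window from any population. Color each individual red independently with probability $1/4$, and let children inherit colors. With probability at least $1-\exp(-B^{0.4})$, throughout the window, every level $i\ge1$ has at most $B/3$ red individuals and satisfies $|\phi_{i,t}-\bar\phi_{i,t}|\le B^{-1.1}$.*

*Proof.* We use path coupling [2]. Let the distance between two colored populations be the least number of differing slots, after permuting slots within levels. The red count of a level is 1-Lipschitz, and so is $B^2\phi_{i,t}$ by Lemma 2. One step moves a population by distance at most 1.

Take two populations at distance 1, and select the same slot in both. With probability $1/M$ this is the differing slot, and the distance rises by at most 2. Otherwise, use the same child in both. The distance can then rise only if the child enters the differing level and this level is full in both populations. In that case, Lemma 2 keeps the distance at 1, except with probability $2/B$. The expected new distance is thus at most

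$$1+\frac2M+\frac{6B}M\cdot\frac2B\cdot2=1+\frac{26}M .$$

It follows that the expected value of a 1-Lipschitz function after at most $w$ steps is Lipschitz in the current population, with constant $e^{26w/M}\le N^{0.065}\le B^{0.1}$.

Expose the colors one at a time, and then the steps. The resulting Doob martingale has at most $M+w\le B^{1.1}$ differences, each bounded by $2B^{0.1}$. By Azuma's inequality, a deviation of $B^{0.9}$ has probability at most $2\exp(-\sqrt B/8)$. Colors do not affect the process, so each expected red count is at most $B/4$. A union bound over levels and times completes the proof. □

**Definition 5** (Climb)**.** *An $a$-climb is a line with the following properties.*

1) *It starts at an individual with $a\le g<a+D$ and ends at one with $g\ge a+2D$.*
2) *Each of its mutations keeps at least $a$ good items of the parent.*
3) *It lasts at most $\sigma$ generations, and $u+d\ln(N/k)+c/B\le2C_2\sigma$ in the notation of Lemma 3.*

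**Lemma 5.** *Let $C_3$ be large enough. Start the process from any population, and fix an individual $x$ in it. The probability that an $a$-climb starts at $x$ at this time is at most $e^{-4L}$.*

*Proof.* We may assume $a\le g(x)<a+D$. We mark some descendants of $x$, using extra coins that do not affect the process. Initially only $x$ is marked. Divide the next $\sigma$ generations into windows, and apply three rules.

- **(R1)** At the start of a window, choose one of the levels $1,\dots,2k-1$ uniformly, and unmark all individuals in the other levels. Then color the population anew as in Lemma 4, and unmark all individuals that are not red.
- **(R2)** Children of unmarked parents are unmarked. Suppose that a marked parent $y$ has $d$ items removed by mutation. Let $\lambda=(2k)^{-d}$ if $|y|-d\ge a$, and $\lambda=0$ otherwise. Given $d$, the mutation keeps at least $a$ good items of $y$ with some probability $\lambda'\ge\lambda$. If it does, mark the child with probability $\lambda/\lambda'$.
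- **(R3)** Suppose that step $t+1$ has a tournament in level $i$, with marked entrants $Q$. Let $\pi^+=\bar\phi_{i,t}+1/(hB)$. If the deleted entrant is unmarked, unmark at most one member of $Q$, choosing $y$ with probability $(\pi^+-\pi_y)/(1-\sum_{z\in Q}\pi_z)$.

The marking stops with a *hit* as soon as a marked child with $g\ge a+2D$ is born. It stops with a *violation* as soon as a conclusion of Lemma 4 fails. A violation has probability at most $O(\sigma)\exp(-B^{0.4})\le e^{-k^2}$.

*The rules are well defined.* Before the marking stops, every marked individual is red and has $a\le g<a+2D$. In (R2), if $|y|-d\ge a$, then at least one of the $\binom{|y|}d\le(2k)^d$ possible removals keeps $a$ good items. So indeed $\lambda'\ge\lambda$.

In (R3), the opponents of $y\in Q$ differ from level $i$ at time $t$ in at most one entrant. Lemmas 2 and 4 give

$$|\pi_y-\bar\phi_{i,t}|\le\frac{2D}{JB}+\frac1{B^2}+\frac1{B^{1.1}}\le\frac1{hB}.$$

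Moreover, $|Q|\le B/3+1$, so $|Q|\pi^+\le1$ and $\sum_{z\in Q}\pi_z\le1/2$. The probabilities in (R3) thus lie in $[0,4/(hB)]$ and sum to at most 1.

*A climb is likely enough to stay marked.* Condition on the whole run of the process, but not on the extra coins. Suppose that the run contains an $a$-climb from $x$, and fix one. Whatever the earlier coins, an application of (R1), (R2) or (R3) leaves this line marked with probability at least $1/(8k)$, $(2k)^{-d}$ or $1-4/(hB)$, respectively.

The line meets $O(\sigma/\ln N)$ windows, removes $O(\sigma/\ln N)$ items and enters $O(\sigma B)$ tournaments. So it stays marked until it ends or the marking stops, with probability at least

$$\exp\Big(-O\Big(\frac{\sigma\ln k}{\ln N}+\frac\sigma h\Big)\Big)=e^{-O(A)}.$$

In either case there is a hit or a violation. Therefore

$$\Pr(\text{climb})\le e^{O(A)}\big(\Pr(\text{hit})+e^{-k^2}\big). \tag{8}$$

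*The marked family evolves without selection.* Define the *skeleton* of a window to record the number of individuals in each level, and the births and losses of marked individuals. For each marked birth, it also records the parent and the numbers of items added and removed. It does not record which items these are.

Given the entire past, the law of the next change of the skeleton depends only on the skeleton and on the numbers $\bar\phi_{i,t}$, which are fixed when the window starts. Indeed:

- The parent slot is uniform, and the numbers of added and removed items depend only on its level.
- By (R2), the child of a marked parent is marked with probability exactly $\lambda$.
- By (R3), each marked entrant of a tournament is lost, by deletion or unmarking, with probability exactly $\pi^+$. These losses are mutually exclusive.

If the marking stops, continue the skeleton to the end of the window by this same law, capping $\pi^+$ at $1/|Q|$ if necessary.

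We may therefore sample the whole skeleton of a window first, and everything else afterwards. Given the skeleton and the past, the $u$ items added at a marked birth are still a uniform $u$-subset of the items outside the parent. If $X$ of them are good, then $\mathbb E\binom Xj\le\binom uj(2k/N)^j$. Hence

$$\mathbb E\big[N^{X/2}\big]\le(1+2k/\sqrt N)^u. \tag{9}$$

*A hit is unlikely.* Give $x$ weight 1. Give each marked child the weight of its parent times $N^{X/2}(1+2k/\sqrt N)^{-u}$. At any moment, let $R$ be the average weight of the marked individuals. Set $R=0$ if there are none, or if the marking stopped before that moment. We claim that $\mathbb E[R]\le1$ at every fixed moment.

Condition on the history up to the choice of the level in (R1). Suppose that $j\ge1$ individuals are then marked. They lie in one level, so the law of the skeleton, including the thinning by colors, is invariant under permuting them.

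Consider a later moment in this window, or the moment just after the next choice of a level. Pick one of the individuals then marked uniformly at random, if there is one. By symmetry, each of the $j$ initial individuals is its ancestor with probability at most $1/j$. By Eq. (9), given the skeleton and the pick, its expected weight is at most the weight of this ancestor. Thus $\mathbb E[R]$ is at most the initial average, and the claim follows by induction over windows.

By the bound on $\mathbb E[Y_t]$ in the proof of Lemma 3, no line from $x$ adds more than $k^2$ items within $\sigma$ generations, except with probability $e^{-k^2/2}$. Outside this event, the child that causes a hit results from at most $k^2+2k$ additions, and more than $D$ of them are good. As $\sqrt N\ge k^{10}$, its weight is at least $N^{D/2}/2$. Just after its birth, we then have $R\ge N^{D/2}/(2M+2)$. Markov's inequality and a union bound over the steps give

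$$\Pr(\text{hit})\le\sigma M(2M+2)N^{-D/2}+e^{-k^2/2}.$$

By Eq. (8), $\Pr(\text{climb})\le e^{O(A)}(N^{-D/2}+e^{-k^2/2})$, where the hidden constant does not depend on $C_3$. Since $N^{-D/2}\le e^{-C_3A/2}$ and $L\le A=O(k)$, the lemma follows. □

*Proof of Theorem 3.* Let $a_j=2+2Dj$ for $0\le j\le h$. With probability $1-O(e^{-L})$, the following hold up to time $e^L$.

- The conclusions of Lemma 3 are true.
- No mutation flips $D$ or more good bits. This fails with probability at most $e^L(k/N)^D\le e^{-L}$.
- There is no $a_j$-climb with $j<h$. This follows from Lemma 5 and a union bound over $j$, the starting time and the starting individual.

Suppose that an offspring nevertheless has more than $J=4Dh$ good items. Then its parent has at least $a_h$. By Lemma 3, this parent ends a line that starts with at most one good item and lasts at most $\tau$ generations.

For $j<h$, let $x_j$ be the last child on this line that kept fewer than $a_j$ good items of its parent. It exists because the first mutation keeps at most one. It satisfies $a_j\le g(x_j)<a_j+D$. Let $y_j$ be the first individual after $x_j$ with at least $a_{j+1}$ good items.

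For $j<h-1$, the individual $x_{j+1}$ comes after $x_j$ and has at least $a_{j+1}$ good items, so it does not precede $y_j$. The $h$ pieces of the line from the birth of $x_j$ to the birth of $y_j$ therefore do not overlap. One of them lasts at most $\tau/h=\sigma$ generations. By Lemma 3 and $\sigma\ge L$, it is an $a_j$-climb, a contradiction.

This proves $(\ast)$. By Eq. (7),

$$J=O\Big(\frac{k\ln k}{\ln^2N}+\frac{\sqrt{kL}}{\ln N}\Big),$$

and Eq. (4) gives the theorem. □

## V. Comparison of the Two Algorithms

Theorems 1–3 separate the algorithms on a single instance.

**Corollary 1.** *Fix uniform noise of level $\epsilon$, a threshold $\theta\in(\epsilon,1)$, and constants $c\ge1$ and $\eta>0$. For all large $k$ and every $m$, there is a coverage instance with $N=\lceil\exp(k^{1/3})\rceil$ items per machine such that*

1) *DPOSS with $O(k^2N)$ iterations per machine has expected ratio at least $1-1/e-\eta$;*
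2) *for all $B,T\le N^c$, DPONSS has ratio $O(k^{-1/3}\log k)$ with probability $1-O(1/N)$.*

*Proof.* Put $G$ on one machine, so that $m'=1$ and $\max_if_W(\boldsymbol o_i)=\mathrm{OPT}$. The first claim follows from Theorem 1 with the parameters of Remark 1. For the second, note that $L=O(k^{1/3})$. Apply Theorem 2 if $B<N^{3/4}$ and Theorem 3 otherwise, using the largest $W$ required by any $B,T\le N^c$. □

**Remark 2.** *The failure does not need a superpolynomial ground set. Let $m'=1$ and $T\le N^c$.*

1) *For $B=k$ and $N\ge k^5$, Theorem 2 gives the ratio $O((\log k)/k)$.*
2) *For $B\le N^c$ and $N=k^C$ with $C\ge20$, the ratio is $O(c/C)+o(1)$, which is arbitrarily small for large $C$.*

*The boundary setting $\theta=\epsilon$ does not help either. Uniform noise of level $\epsilon/2$ is also i.i.d. noise of level $\epsilon$, and the theorems apply to it.*

Without identical distributions, the advantage suggested in [10], [13] is real. The next result shows that the $\Theta(1/k)$ guarantee of POSS is tight under Eq. (3).

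**Proposition 1.** *Let $N\ge k^4$ and $T\le N^c$ for a constant integer $c$. There are a $W$ and a multiplicative noise of level $\epsilon$, satisfying Eq. (3) with $\delta=0.3$, under which POSS has ratio $O(1/k)$ on $f_W$ with probability $1-O(1/k)$.*

*Proof.* Let $J=2c+2$ and $W=\lceil J/\epsilon\rceil$. Each evaluation of a nonempty $\boldsymbol s$ independently returns $\max\{f_W(\boldsymbol s),W+J\}$ with probability $0.1$, and $f_W(\boldsymbol s)$ otherwise. This noise has level $\epsilon$. Two evaluations are both exact with probability at least $0.81$, so Eq. (3) holds.

In the first $k^2$ iterations, no good bit is flipped, except with probability $k^3/N$. Each iteration produces a singleton with stored value $W+J$ with probability at least $1/(20ek)$. With probability $1-O(1/k)$, the population thus shrinks to $\emptyset$ and one such singleton before any good item appears.

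It keeps this form until one mutation flips at least $J$ good bits. That happens with probability at most $T(k/N)^J\le1/N$. Otherwise, the output has true value at most $W+1$. □

Under this noise, PONSS with polynomial $B$ has a constant ratio with constant probability [13]. Neither algorithm is therefore uniformly more robust. Their guarantees can, however, be combined.

**Remark 3.** *Let PONSS hold $B+1$ individuals of each size. On overflow, exempt one individual with the largest stored value, and play the tournament among the other $B+1$ without overwriting stored values.*

*The largest stored value among sizes at most $j$ is then again the largest value generated at those sizes, and the population has at most $2k(B+1)$ members. The proof of Theorem 1 uses nothing else about the population, so it applies with $T_i$ multiplied by $B+1$.*

*The proof of [10, Theorem 4] also applies, because a truly best individual of the overflowing size is either exempt or a best entrant of an ordinary tournament.*

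## VI. Conclusion

This paper compares DPOSS and DPONSS under i.i.d. multiplicative noise. DPOSS recovers its noise-free guarantee, because its stored values approach a multiple of the true objective. DPONSS has no constant approximation ratio for any polynomial population size, because its tournament is too weak to offset the useless items that $\theta$-domination accepts. Exempting one individual from each tournament removes this failure.

The negative results are asymptotic, and do not conflict with the experiments of [10], which use $k\le20$. They leave open thresholds $\theta$ below the actual noise level, as well as variants that discard duplicate solutions. We also do not know whether the exponent $1/3$ in Corollary 1 is optimal.
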